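# How Hard to Look for Greener Grass

Claude

*Autonomous unpublished manuscript*

**Exact Regret Asymptotics for Patient Search on Gaussian Landscapes of Finite Smoothness**

## Abstract

How much should a long-lived firm spend on checking its alternatives? Each period a searcher chooses any point of a cube in $\mathbb R^m$, observes a Gaussian landscape there without noise, and earns a smooth increasing function of its height, of at most exponential growth. We determine her optimal Bayes regret, with its leading constant, as the horizon $N$ or the effective horizon $N=1/(1-\delta)$ grows. The result covers Brownian motion and stationary landscapes whose spectral density is continuous and positive with a power-law tail, including every Matérn field. At smoothness $\nu$ the regret is asymptotic to
$$\gamma\,(2\log N)^{m/2\nu}\;\mathbb E\!\int \Delta_t\,D_t^{-m/\nu}\,dt .$$
Here $D_t$ is the depth of $t$ below the summit, $\Delta_t$ is the payoff lost there, and $\gamma$ solves a deterministic design problem. All asymptotically optimal policies share one limiting density of trials. For Brownian and Ornstein–Uhlenbeck landscapes on an interval, $\gamma$ is elementary, and not knowing the horizon costs a factor of exactly $1/\log 2$. On a Brownian half-line with adverse drift and linear payoff, the regret is asymptotic to Callander's complexity index times $\log N\log\log N$.

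## 1 Introduction

How many strategies should a firm try when it has a long future, and which ones? Cotton (2026) treats the shortest future, one trial followed by a commitment, on the exponential of an Ornstein–Uhlenbeck (OU) path. He offers it as the smallest case of a problem that Bardhi and Callander (2026, §3.1.3) regard as largely open: search by an agent who lives forever, looks ahead, and may try any location. The obstacle is that every trial enlarges the state of the dynamic program.

We solve the long-lived problem to first order in the patient limit, for increasing payoffs on a bounded range. As in Callander (2011), the searcher is paid every period for the position she occupies. The landscape may have any dimension and any finite smoothness $\nu$, under the spectral condition of Section 3. It need not be Markov.

Locating the summit turns out to be the cheap part. The leading cost is that of ruling out the rest of the landscape. A missed peak is paid for in each of $N$ periods, so its probability must be driven down to about $1/N$. At a point of depth $D$ this requires a posterior standard deviation of $D/\sqrt{2\log N}$. That precision takes
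$$\gamma\left(\frac{\sqrt{2\log N}}{D}\right)^{m/\nu}$$
trials per unit volume, where $\gamma$ depends only on the covariance at short distances.

Theorem 1 shows that the cost of these trials is asymptotically the optimal regret, and exhibits a policy that attains it. Theorem 2 shows that every asymptotically optimal policy allocates its trials in this way. With the exponential kernel the regret has order $(\log N)^m$. A patient searcher therefore feels every dimension, whereas Cotton's three-shot searcher feels none beyond the second.

Two further results concern Brownian-like landscapes on the line. The first measures the worth of planning for one's horizon. A policy that does not use $N$ has regret at least $1/\log 2=1.4427\ldots$ times the optimum along some sequence of horizons, and this factor is sharp (Theorem 3). The second removes the bound on the range. On a Brownian half-line with variance $v$, drift $-b$ and linear payoff, the optimal regret is asymptotic to $(v/2b)\log N\log\log N$, and it is attained by trials in harmonic progression (Theorem 4).

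## 2 Related work

Callander (2011) studies short-lived searchers on a Brownian path, and Garfagnini and Strulovici (2016) study agents who live for two periods. Longer foresight has been obtained by making search contiguous (Urgun and Yariv 2025; Wong 2025) or by replacing the prior with a worst case (Malladi 2025). Malladi, Martínez-Marquina and Morozov (2026) partially characterize optimal search on a random walk. Aghion, Bolton, Harris and Jullien (1991) ask whether a long-lived experimenter eventually attains the maximum payoff. We ask what her experiments cost.

The model for our answer is Lai and Robbins (1985). With finitely many noisy arms of unit Gaussian variance, an arm at depth $D$ must be tried $2\log N/D^2$ times, and rules that ignore the horizon attain this bound. The corresponding Bayes regret has order $\log^2N$ (Lai 1987). Here there is no noise, and the uncertainty lies between the points tried. This changes the exponent and gives the horizon a first-order value.

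Optimization under a Brownian prior begins with Kushner (1964). Calvin, Hefter and Herzwurm (2017) obtain convergence faster than any power. Grill, Valko and Munos (2018) reach precision $\varepsilon$ with $O(\log^2(1/\varepsilon))$ evaluations. For smooth priors with a nondegenerate maximum, de Freitas, Smola and Zoghi (2012) obtain summable losses with a prescribed probability. Theorem 1 shows that the *expected* total loss is nevertheless unbounded for every Matérn prior.

Other work on cumulative regret has either noisy observations (Scarlett 2018; Wang, Tan and Scarlett 2022) or a fixed function in a reproducing kernel Hilbert space (Vakili 2022; Iwazaki 2025; the preprint [19]). The sample paths of our priors lie outside their own Hilbert spaces. We know of no earlier matching bounds on expected cumulative regret for these priors with exact observations.

Several tools are borrowed.

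- The last stage of our policy is branch and bound, as in Munos (2011) and de Freitas, Smola and Zoghi (2012).
- Grill, Valko and Munos (2018) count the near-optimal points of a Brownian path. Our count for general fields adapts Molchan's (1999) idea of comparing near-maximality with the location of the maximum.
- Minimizing the largest posterior variance is a classical design criterion (Johnson, Moore and Ylvisaker 1990). Lemma 2 is a standard bound for it (Wu and Schaback 1993), and Lemma 3 is a form of the screening effect (Stein 2002).
- The constant $1/\log2$ for nested point sets, and the sequence attaining it, are due to de Bruijn and Erdős (1949). We transfer it to regret using the entropy of spacings, a device found in Slud (1978).

## 3 The model: a long-lived searcher on a Gaussian landscape

Let $Q=[0,L]^m$. All cubes are closed and have sides parallel to the axes. The landscape $X$ is a continuous Gaussian field of one of two kinds.

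**(S)** $X$ is centered and stationary on $\mathbb R^m$, with covariance $\int e^{i\xi\cdot(s-t)}f(\xi)\,d\xi$. The density $f$ is continuous and positive, and
$$f(\xi)/f_0(\xi)\to1\qquad(|\xi|\to\infty).\tag{1}$$
Here $f_0$ is continuous and positive off the origin, and homogeneous of degree $-m-2\nu$ for some $\nu>0$.

**(B)** $m=1$ and $X$ is a Brownian motion with $X_0=0$, variance $v$ per unit distance, and any constant drift. We then put $\nu=\frac12$ and $f_0(\xi)=v/(2\pi\xi^2)$.

Class (S) contains every Matérn kernel, with separate length scales in each coordinate if desired. It contains $e^{-\kappa\|s-t\|^a}$ for $0<a<2$, with $\nu=a/2$, because $f$ is then an isotropic stable density (Blumenthal and Getoor 1960). It also contains finite sums of these kernels.

In period $n$ the searcher chooses $t_n\in Q$, using past observations and any private randomization. She observes $X_{t_n}$ and earns $u(X_{t_n})$. We assume that $u$ is continuously differentiable with $0<u'(x)\le Ce^{C|x|}$, which allows both $u(x)=x$ and $u(x)=e^x$. Period $n$ has weight
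$$w_n=\mathbf 1\{n\le N\}\qquad\text{or}\qquad w_n=\delta^{n-1},\quad \delta=1-1/N .$$
In either case $0\le w_n\le1$ and $\sum w_n=N$. Every result holds for both choices.

Write
$$M=\max_QX,\qquad D_t=M-X_t,\qquad \Delta_t=u(M)-u(X_t).$$
The regret of a policy $\pi$ and the optimal regret are
$$R_N(\pi)=\mathbb E\sum_{n\ge1}w_n\Delta_{t_n},\qquad R_N^*=\inf_\pi R_N(\pi).\tag{2}$$
The value of the search problem is $N\,\mathbb Eu(M)-R_N^*$. We abbreviate
$$\alpha=m/\nu,\qquad \Lambda=\log N,\qquad \ell_N=(2\log N)^{\alpha/2}.$$
Constants $C$ may depend on the landscape, on $Q$ and on $u$, but never on $N$.

Fix $\beta=\min(\nu,1)/2$. On $Q$ we have $\operatorname{Var}(X_s-X_t)\le C|s-t|^{3\beta}$. By the theorems of Kolmogorov and Fernique, the Hölder norm $H=\|X\|_{C^\beta(Q)}$, which includes the supremum norm, has Gaussian tails. Hence
$$\Xi=(1+H)\sup_{|x|\le H}u'(x)$$
has moments of all orders. It satisfies $\Delta_t\le\Xi D_t$ and $\Delta_t\le2\Xi$.

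Given the information $\mathcal F$ from finitely many adaptive trials at a set $S$, the field is Gaussian. Its mean $\mu$ and standard deviation $\sigma=\sigma_S$ are computed as if $S$ had been fixed in advance. Adding points to $S$ can only lower $\sigma_S$.

**Lemma 1 (Uniform error).** *Let $V\subset Q$ be a finite union of cubes and let $0<\varepsilon\le\frac12$, both determined by $\mathcal F$. If $\sigma\le\varepsilon$ on $V$, then for $x\ge0$*
$$\mathbb P\Big(\sup_V|X-\mu|>\varepsilon\big(C\sqrt{\log(1/\varepsilon)}+x\big)\,\Big|\,\mathcal F\Big)\le2e^{-x^2/2}.$$

*Proof.* Conditioning does not raise the variance of an increment. So the canonical metric of $X-\mu$ on $V$ is at most $\min(2\varepsilon,C|s-t|^\beta)$. Dudley's entropy bound gives an expected supremum of at most $C\varepsilon\sqrt{\log(1/\varepsilon)}$. Apply the Borell–TIS inequality to $\pm(X-\mu)$ (Adler and Taylor 2007, Theorems 1.3.3 and 2.1.1). □

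## 4 Covariance geometry: the cost of precision

We first find how many trials it takes to bring $\sigma$ below $\varepsilon$ throughout a cube. Regular grids give the right order.

**Lemma 2 (Grids).** *There are $k_0$ and $C$ such that, for $k\ge k_0$, the regular grid of $k^m$ points spanning a cube $U\subset Q$ of side $\rho$ has $\sigma\le C(\rho/k)^\nu$ on $U$.*

*Proof.* Let $h$ be the spacing. In case (B), $\sigma^2\le vh/4$. In case (S), take an integer $k_0>\max(\nu,1)$. Predict $X_t$ by tensor-product polynomial interpolation on a block of $k_0^m$ nodes surrounding $t$. The weights are bounded and reproduce polynomials of degree below $k_0$, so the error on $e^{i\xi\cdot t}$ is at most $C\min(1,h|\xi|)^{k_0}$. Since $f\le C|\xi|^{-m-2\nu}$, the error variance is at most
$$C\int\min(1,h|\xi|)^{2k_0}|\xi|^{-m-2\nu}\,d\xi=C'h^{2\nu}.\qquad\square$$

The exact count comes from a scale-invariant problem. For $g$ in the Sobolev space $H^{\nu+m/2}(\mathbb R^m)$, write $g(t)=\int e^{i\xi\cdot t}\hat g(\xi)\,d\xi$ and $|g|_0^2=\int|\hat g|^2/f_0$. Such functions are continuous. For a finite set $S$ and a cube $U$, put
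$$p(S,U)=\sup\big\{\|g\|_\infty:\ |g|_0\le1,\ \ g=0\text{ on }S\text{ and outside }U\big\}.\tag{3}$$
This is the height of the tallest peak of unit energy that can hide in $U$ between the points of $S$. Only points in the interior of $U$ matter. By homogeneity of $f_0$,
$$p(RS,RU)=R^\nu p(S,U)\qquad(R>0).\tag{4}$$

**Lemma 3 (Screening).** *Fix a cube $U\subset Q$ and $\eta\in(0,1)$. For all sufficiently small $\varepsilon$:*

*(a) every finite $S$ with $\sigma_S\le\varepsilon$ on $U$ has $p(S,U)\le(1+\eta)\varepsilon$;*

*(b) there is a set $S'\subset U$ of at most $\eta|U|\varepsilon^{-\alpha}$ points such that every finite $S$ with $p(S,U)\le(1-\eta)\varepsilon$ has $\sigma_{S\cup S'}\le\varepsilon$ on $U$.*

The proof is in Appendix A. Part (a) allows any number of points outside $U$, so cheap trials near the summit cannot substitute for costly trials elsewhere.

**Proposition 1 (The design constant).** *Let $A(R)$ be the least size of a set $S$ with $p(S,[0,R]^m)\le1$. Then*
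$$\gamma=\lim_{R\to\infty}A(R)/R^m\tag{5}$$
*exists, lies in $(0,\infty)$, and depends only on $f_0$. For each cube $U$, the least number of interior points that achieve $p(S,U)\le\varepsilon$ is asymptotic to $\gamma|U|\varepsilon^{-\alpha}$ as $\varepsilon\downarrow0$.*

*Proof.* A set that serves a cube serves each of its subcubes. So $A$ is nondecreasing, and $A(kR)\ge k^mA(R)$ for integers $k$. Thus $A(R')\ge\lfloor R'/R\rfloor^mA(R)$, and the limit exists and equals $\sup_RA(R)/R^m$.

By (4) the empty set fails for large $R$, so $\gamma>0$. Again by (4), the least number of points for a cube of side $\rho$ at precision $\varepsilon$ is $A(\rho\varepsilon^{-1/\nu})$. Lemmas 2 and 3(a) show that this number is $O(\varepsilon^{-\alpha})$ for the cube $Q$, so $\gamma<\infty$. □

## 5 The cost of patient search

Let
$$G=\int_Q\Delta_t\,D_t^{-\alpha}\,dt,$$
with the integrand taken as zero where $D_t=0$. Lemma 4 below shows that $0<\mathbb EG<\infty$.

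**Theorem 1 (Optimal regret).** *For every landscape of class (S) or (B) and every payoff of Section 3, as $N\to\infty$,*
$$R_N^*\;\sim\;\gamma\,(2\log N)^{m/2\nu}\;\mathbb E\int_Q\frac{u(M)-u(X_t)}{(M-X_t)^{m/\nu}}\,dt .\tag{6}$$

We prove the lower bound here and the upper bound in Section 6. The lower bound rests on a constraint that binds every policy with subpolynomial regret.

**Proposition 2 (Forced exploration).** *Let $n\to\infty$ along any sequence. For each $n$ take a policy with $\mathbb E\sum_{i\le n}\Delta_{t_i}\le n^{o(1)}$, and let $S_n$ be the set of its first $n$ trials. For every cube $U\subset Q$ and every $\eta>0$, with probability tending to one,*
$$p(S_n,U)\le\frac{(1+\eta)(\max_UD+\eta)}{\sqrt{2\log n}}.\tag{7}$$

*Proof.* Let $y$ be the best of the $n$ observed values, and take $\tau\in(0,1)$. Every trial so far has lost at least $u(M)-u(y)$. For fixed $y_0$, the difference $u(y+\tau)-u(y)$ is bounded away from zero on $|y|\le y_0$. Hence
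$$\mathbb P(M\ge y+\tau,\ |y|\le y_0)\le n^{-1+o(1)}.$$
Apply Markov's inequality, and recall that $|y|\le H$ and that $y_0$ is arbitrary. With probability tending to one,
$$\mathbb P(M\ge y+\tau\mid\mathcal F)\le n^{-1+\tau}.\tag{8}$$

On this event the same bound holds for $\mathbb P(X_t\ge y+\tau\mid\mathcal F)$ at every $t$. So
$$\mu(t)+z_n\sigma(t)\le y+\tau\quad\text{for all }t\in Q,$$
where $z_n\sim\sqrt{2(1-\tau)\log n}$ is the upper $n^{-1+\tau}$ quantile of the standard normal law.

Since $\mathbb E\sup_Q|\mu|\le\mathbb EH$, this forces $\sup_Q\sigma\to0$ in probability. Lemma 1 then gives $\sup_Q|X-\mu|\to0$ in probability. As $y\le M$, with probability tending to one $\sigma(t)\le(D_t+2\tau)/z_n$ on all of $Q$. Lemma 3(a) gives (7) once $\tau$ is small enough. □

*Proof of the lower bound in Theorem 1.* It suffices to consider policies, along any sequence of horizons, with $R_N=O(\ell_N)$. Let
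$$\mathcal R_N(B)=\sum_nw_n\Delta_{t_n}\mathbf 1\{t_n\in B\}$$
be the realized regret in a set $B$. Put $n=\lceil N/\Lambda\rceil$. The first $n$ weights tend to one uniformly, so Proposition 2 applies. Also $\ell_n\sim\ell_N$.

Cut a cube $U\subset Q$ into finitely many equal cubes $V$. By Propositions 1 and 2, with probability tending to one, the interior of each $V$ contains at least
$$(1-\eta)\,\gamma\,|V|\,\big[(1+\eta)(\max_VD+\eta)\big]^{-\alpha}\,\ell_N$$
of the first $n$ trials. Each of these loses at least $\min_V\Delta$. Let the cubes shrink and then let $\eta\downarrow0$. The resulting lower sums, divided by $\ell_N$, converge almost surely to $\gamma\int_U\Delta D^{-\alpha}$. This limit is integrable, so
$$\mathbb E\Big(\gamma\int_U\Delta_tD_t^{-\alpha}\,dt-\frac{\mathcal R_N(\operatorname{int}U)}{\ell_N}\Big)_+\longrightarrow0.\tag{9}$$
Taking $U=Q$ gives $\liminf R_N^*/\ell_N\ge\gamma\,\mathbb EG$. □

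## 6 An optimal policy: survey, rule out, refine

The density of trials blows up at the summit, so we need to know that little of the landscape is nearly optimal.

Cut $Q$ into $2^{jm}$ equal cubes of *level $j$*. Put $r_j=2^{-j\nu}$ and $d_U=\min_UD$. A cube $U$ of level $j$ is a *contender* if $d_U\le4r_{j-1}$. On a contender, Hölder continuity gives
$$\Delta_t\le C\,\Xi\,2^{-\beta j}.\tag{10}$$
Let $Z_j$ be the number of contenders of level $j$. Define
$$W_j=\Xi\,Z_j\,2^{-\beta j},\qquad G_J=\sum_{U\text{ of level }J:\ d_U\ge r_{J+1}}|U|\,d_U^{-\alpha}\max_U\Delta .$$

**Lemma 4 (Few contenders).** *There are finite $q$ and $C$ such that $\mathbb E[YZ_j]\le C\|Y\|_{L^q}2^{\beta j/2}$ for every $j\ge 0$ and every random variable $Y\ge0$. In case (B) they do not depend on the drift. Consequently*
$$\sum_j\mathbb EW_j<\infty,\qquad 0<\mathbb EG<\infty,\qquad\limsup_{J\to\infty}\mathbb EG_J\le\mathbb EG .$$

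The proof is in Appendix B.

Fix a level $J$ and $\eta\in(0,\frac14)$. For large $N$ the policy has three stages. It makes no use of $u$.

**Survey.** Try a regular grid on $Q$ whose size tends to infinity but is $o(\ell_N)$. Let $y$ be the best value found. For each cube $U$ of level $J$, estimate its depth by
$$a_U=\min\{y-\max_U\mu,\ \Lambda^{1/4}\}.$$

**Rule out.** *Test* each cube with $a_U\ge r_J$, as follows. Put
$$\varepsilon_U=(1-2\eta)\,a_U/\sqrt{2\Lambda},$$
rounded down to the reciprocal of an integer so that only countably many designs are needed. Try a smallest set $S\subset U$ with $p(S,U)\le(1-\eta)\varepsilon_U$, called the *core*. Try also the set $S'$ of Lemma 3(b), called the *margin*. Then $\sigma\le\varepsilon_U$ on $U$. After all the tests, discard each tested cube on which the updated mean satisfies
$$\max_U\mu+(1-\eta)a_U<y .$$
Let $V_J$ be the union of the remaining cubes of level $J$.

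**Refine.** For $j=J,J+1,\ldots$, try a regular grid of $k^m$ points in each level-$j$ cube of $V_j$. Here $k=\lceil(B\sqrt\Lambda)^{1/\nu}\rceil$, and $B$ is a large constant independent of $J$ and $\eta$. Let $V_{j+1}$ be the union of the level-$(j+1)$ cubes of $V_j$ that contain a point with $\mu\ge\max_{V_j}\mu-2r_j$. After the first level with $r_j\le1/N$, stay forever at a maximizer of $\mu$ on $V_j$. If $V_J$ is empty, stay anywhere.

*Proof of the upper bound in Theorem 1.* We charge every exploratory trial at weight one.

*Mistakes.* Call the run *sound* if two conditions hold:

- after the tests, $|X-\mu|\le(1-\eta)a_U$ on each tested cube $U$;
- after each refinement level $j$, $|X-\mu|\le r_j$ on $V_j$.

For a tested cube, $(1-\eta)a_U/\varepsilon_U\ge(1+\eta)\sqrt{2\Lambda}$ and $\log(1/\varepsilon_U)=O(\log\Lambda)$. By Lemma 1, its condition fails with probability at most $N^{-1-\eta}$ for large $N$.

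At level $j$, Lemma 2 gives $\sigma\le\varepsilon:=Cr_j/(B\sqrt\Lambda)$ on $V_j$, and $\log(1/\varepsilon)\le2\Lambda$ for large $N$. With $B$ large, Lemma 1 bounds the failure probability by $N^{-2}$. There are $O(\Lambda)$ levels.

So the run is unsound with probability $O(N^{-1-\eta})$. Realized regret never exceeds $2N\Xi$, and $\Xi$ has all moments. By Hölder's inequality, unsound runs contribute $o(1)$ to the regret.

*The survey.* Its expected cost is $o(\ell_N)$. By Lemmas 1 and 2, the posterior means after the survey and after the tests both converge uniformly to $X$ in probability. Also $y\to M$. Hence $a_U\to d_U$ in probability.

*The tests.* By Proposition 1, for large $N$ the core of $U$ has at most $(\gamma+C\eta)|U|a_U^{-\alpha}\ell_N$ points. The margin has at most $C\eta|U|a_U^{-\alpha}\ell_N$ points. With probability tending to one, every tested cube has $d_U\ge r_{J+1}$. The cost of all tests, divided by $\ell_N$, is at most $Cr_J^{-\alpha}\Xi$. By dominated convergence, their expected cost is at most $\big((\gamma+C\eta)\mathbb EG_J+o(1)\big)\ell_N$.

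*The first refinement level.* On a tested cube, $\max_U\mu+(1-\eta)a_U\le y-\eta r_J+o(1)$ in probability. So, with probability tending to one, every tested cube is discarded and every untested cube is a contender. On that event, (10) and $k^m\le C\ell_N$ bound the cost of level $J$ by $C\ell_NW_J$. Off that event the cost is at most $C2^{Jm}\ell_N\Xi$, which contributes $o(\ell_N)$ in expectation.

*The later levels.* On a sound run, $X<y$ on every discarded cube, so $V_J$ contains a maximizer $t^*$ of $X$. If $t^*\in V_j$, then
$$\mu(t^*)\ge M-r_j\ge\max_{V_j}\mu-2r_j,$$
so $t^*\in V_{j+1}$. Moreover, a point of $V_j$ with $\mu\ge\max_{V_j}\mu-2r_j$ has $X\ge M-4r_j$. Thus $V_{j+1}$ consists of contenders, and level $j+1$ costs at most $C\ell_NW_{j+1}$. The final position has depth at most $2/N$ and costs at most $2\Xi$ in total.

Adding these terms gives
$$\limsup_{N\to\infty}\frac{R_N^*}{\ell_N}\le(\gamma+C\eta)\,\mathbb EG_J+C\sum_{j\ge J}\mathbb EW_j,\tag{11}$$
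with $C$ independent of $J$ and $\eta$. Let $J\to\infty$ and $\eta\downarrow0$, and apply Lemma 4. □

## 7 Where the trials go

The policy above is one of many that attain (6), but they all allocate trials alike.

**Theorem 2 (Allocation law).** *In the setting of Theorem 1, let $\pi_N$ be any policies with $R_N(\pi_N)/R_N^*\to1$. Then the realized regret satisfies $\mathcal R_N(Q)/\ell_N\to\gamma G$ in $L^1$. For every cube $U\subset Q$, on the event $\max_UX<M$,*
$$\frac1{\ell_N}\sum_nw_n\mathbf 1\{t_n\in U\}\;\longrightarrow\;\gamma\int_U\frac{dt}{(M-X_t)^{m/\nu}}\qquad\text{in probability.}\tag{12}$$

*Proof.* Apply (9) to the cubes of one level. The expected total regret is asymptotic to the sum of their expected lower bounds, so no cube can exceed its bound by a nonvanishing amount. Hence $\mathcal R_N(\operatorname{int}V)/\ell_N\to\gamma\int_V\Delta D^{-\alpha}$ in $L^1$ for each cube $V$ of each level. The total mass converges in $L^1$ for the same reason.

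Every subsequence has a further subsequence along which these countably many limits hold almost surely. Along it, $\mathcal R_N/\ell_N$ converges weakly to the measure $\gamma\Delta_tD_t^{-\alpha}dt$. When $\max_UX<M$, the function $\mathbf 1_U/\Delta$ is bounded and is continuous off a null set. Integrating it gives (12). □

## 8 The line in closed form

When $m=1$ and $\nu=\frac12$, we have $f_0(\xi)=v/(2\pi\xi^2)$ for some $v>0$. The OU kernel $e^{-\kappa|s-t|}$ has $v=2\kappa$. Finite mixtures of such kernels, which are not Markov, also belong here.

**Corollary 1 (Brownian and OU landscapes).** *If $m=1$ and $\nu=\frac12$, then $\gamma=v/4$ and*
$$R_N^*\sim\Gamma\log N,\qquad\Gamma=\frac v2\,\mathbb E\int_0^L\frac{u(M)-u(X_t)}{(M-X_t)^2}\,dt.\tag{13}$$
*For driftless Brownian motion and $u(x)=x$, the constant is $\Gamma=(\log4)\,\mathbb EM=(\log 4)\sqrt{2vL/\pi}$.*

*Proof.* Here $|g|_0^2=v^{-1}\int g'^2$. A function vanishing at both ends of an interval of length $T$ has $\max g^2\le(T/4)\int g'^2$ there, with equality for a symmetric tent. So
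$$p(S,U)^2=\tfrac v4\times(\text{length of the longest piece into which }S\text{ cuts }U).\tag{14}$$
This gives $\gamma=v/4$.

For the last claim, rescale distance so that $v=1$. Then $D_t$ has the law of $\max(\sqrt t\,|Y_1|,\sqrt{L-t}\,|Y_2|)$, with $Y_1,Y_2$ independent standard normals. The Laplace transform in $t$ of $\mathbb P(\sqrt t\,|Y_1|\le r)$ is $(1-e^{-r\sqrt{2s}})/s$. Since $1/D=\int_D^\infty r^{-2}dr$, the transform in $L$ of $\mathbb E\int_0^Ldt/D_t$ is
$$s^{-2}\int_0^\infty\big(1-e^{-r\sqrt{2s}}\big)^2r^{-2}\,dr=2\sqrt2\,(\log2)\,s^{-3/2}.$$
Inverting gives $4(\log2)\sqrt{2L/\pi}$. □

## 9 The price of not knowing the horizon

On the line, efficient trials are locally evenly spaced. An evenly spaced set cannot be made slightly finer by adding a few points. A searcher who does not know how much precision she will eventually need must pay for this.

**Theorem 3 (Price of an unknown horizon).** *In the setting of Corollary 1,*
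$$\inf_\pi\ \limsup_{N\to\infty}\ \frac{R_N(\pi)}{R_N^*}=\frac1{\log2},\tag{15}$$
*where the infimum is over policies that do not depend on $N$.*

*Proof.* For a fixed policy, $K=\limsup R_N(\pi)/\log N$ is the same under both weightings. Indeed, discounted regret is at least $1-o(1)$ times the undiscounted regret of the first $\lceil N/\Lambda\rceil$ periods. It is also the average of undiscounted regret over a geometric horizon of mean $N$, and the logarithm is concave. So we work with finite horizons.

*Lower bound.* Suppose $K<\infty$. Fix $\eta>0$, $\theta>1$, an integer $I$, and a partition of $[0,L]$ into intervals $U$. For $0\le i\le I$, put $\lambda_i=\lambda\theta^i$ and $n_i=\lceil e^{\lambda_i}\rceil$. Let $k_i$ be the number of pieces into which the first $n_i$ trials cut $U$.

By Proposition 2 and (14), with probability tending to one as $\lambda\to\infty$, for every $i$ and $U$ these pieces have length at most $c_U/\lambda_i$, where
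$$c_U=2(1+\eta)^2(\max_UD+\eta)^2/v .$$

Consider the entropy $\sum\phi\log(1/\phi)$ of the fractions $\phi$ of $U$ occupied by the pieces. At time $n_0$ it is at most $\log k_0$. At time $n_I$ it is at least $\log(|U|\lambda_I/c_U)$. Cutting a piece of fraction $\phi$ raises it by at most $\phi\log2$. Therefore
$$\log\frac{|U|\lambda_I}{c_Uk_0}\le(\log2)\sum_{i=1}^I\frac{c_U\,(k_i-k_{i-1})}{|U|\lambda_{i-1}} .$$

Put $x_i=c_Uk_i/(|U|\lambda_i)$. The left side is $I\log\theta-\log x_0$, and the sum on the right is $\sum_i(\theta x_i-x_{i-1})$. Since $\log x_0\le x_0\log2$,
$$I\log\theta\le(\log2)\Big[(\theta-1)\sum_{i=1}^Ix_i+x_I\Big].$$

Multiply by $|U|\min_U\Delta/c_U$ and sum over $U$. The realized regret at time $n_i$ is at least $\sum_U(k_i-1)\min_U\Delta$. Taking expectations and letting $\lambda\to\infty$ gives
$$I\log\theta\ \ \mathbb E\sum_U\frac{|U|\min_U\Delta}{c_U}\le(\log2)\big[(\theta-1)I+1\big]K .$$
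Let $I\to\infty$ and then $\theta\downarrow1$. Finally refine the partition and let $\eta\downarrow0$. We obtain $\Gamma\le K\log2$.

*Upper bound.* The sequence of de Bruijn and Erdős is $\log_2(2i-1)$ modulo one, for $i\ge1$. Its first $k$ terms are the points $\log_2j$ modulo one, for $k\le j<2k$. They cut $[0,1]$ into pieces of length $\log_2(1+1/j)\le1/(k\log2)$.

By (14), an initial segment of this sequence, scaled to $U$, can serve as the core in Section 6. It needs at most
$$(\gamma/\log2+C\eta)\,|U|\,a_U^{-2}\,\ell_N\tag{16}$$
points.

Fix $\theta>1$, $J$ and $\eta$. Let epoch $i$ last $N_i=\lceil\exp\theta^i\rceil$ periods. In each sufficiently late epoch, run the policy of Section 6 afresh for horizon $N_i$, with these cores. If a core point was tried in an earlier epoch, use its stored value.

Through epoch $k$, the number of core trials in $U$ is at most the largest of the bounds (16) met so far. For epochs $i\le k-i_0$ these bounds are at most $Cr_J^{-2}\theta^{-i_0}\ell_{N_k}$. In each of the last $i_0$ epochs, $a_U\to d_U$ in probability as $k\to\infty$. Since $i_0$ is arbitrary, the expected cost of all cores is at most
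$$\big((\gamma/\log2+C\eta)\,\mathbb EG_J+o(1)\big)\,\ell_{N_k}.$$

By the proof of (11), everything else in epoch $i$ costs at most $(\varepsilon'+o(1))\ell_{N_i}$, where $\varepsilon'=C\eta\,\mathbb EG_J+C\sum_{j\ge J}\mathbb EW_j$. These costs sum to at most $(\varepsilon'\theta/(\theta-1)+o(1))\ell_{N_k}$.

If period $N$ falls in epoch $k$, then $\ell_{N_k}\le(\theta+o(1))\ell_N$. Let $J\to\infty$ and $\eta\downarrow0$, and then let $\theta\downarrow1$. □

The lower bound applies to expected improvement, the knowledge gradient and Thompson sampling. It also applies to upper confidence bounds with any schedule that ignores the horizon. On these landscapes none of them is asymptotically optimal.

## 10 An unbounded range

With adverse drift, distant ground is low, so each trial there is costly but rules out a long stretch. The two effects combine into a harmonic series.

**Theorem 4 (Complexity sets the regret).** *Let $X$ be a Brownian motion on $[0,\infty)$ with $X_0=0$, variance $v$ and drift $-b<0$. Let $u(x)=x$ and $M=\sup_{t\ge0}X_t$, and allow trials anywhere on $[0,\infty)$. Then*
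$$R_N^*\sim\frac v{2b}\,\log N\,\log\log N .\tag{17}$$

The coefficient is the complexity index of Callander (2011), which he writes as $\sigma^2/2|\mu|$.

*Proof.* Rescale distance so that $v=1$, and fix $\eta\in(0,1)$. Constants may now depend on $\eta$. Consider a level $z$ above the relevant observed values. The conditional probabilities that the path exceeds $z$ between consecutive known points $l<r$, and beyond the last known point $l$, are respectively
$$\exp\Big(-\frac{2(z-X_l)(z-X_r)}{r-l}\Big)\qquad\text{and}\qquad\exp\big(-2b(z-X_l)\big).\tag{18}$$

*Lower bound.* Take policies with $R_N=O(\Lambda\log\Lambda)$, and stop them after $\lceil N/\Lambda\rceil$ trials. Count the origin as a known point, and let $y$ be the best known value. As in (8), with probability tending to one $\mathbb P(M\ge y+1\mid\mathcal F)\le N^{-1+\eta}$. By (18), every consecutive pair and the last point then satisfy
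$$\frac{2(D_l+1)(D_r+1)}{r-l}\ge(1-\eta)\Lambda,\qquad 2b(D_l+1)\ge(1-\eta)\Lambda .$$

Since $D_t/t\to b$, we can choose positive constants $s_0$ and then $s_1$ so that, with probability at least $1-\eta$,
$$D_t+1\le(1+\eta)b(t+s_0)\ \ (t\ge0),\qquad D_t\ge(1-\eta)b(t+s_0)\ \ (t\ge s_1).$$
On both events, the numbers $1/(t+s_0)$ at the known points, together with zero, have consecutive gaps of at most
$$h=\frac{2(1+\eta)^2b^2}{(1-\eta)\Lambda}.$$
So for $k\le1/(h(s_0+s_1))$, the $k$th farthest trial has $t+s_0\ge1/(kh)$ and loses at least $(1-\eta)b/(kh)$. These losses sum to $(1-\eta+o(1))\,bh^{-1}\log\Lambda$. Take expectations and let $\eta\downarrow0$.

*Upper bound.* Put $b'=(1-\eta)b$ and $T=(1+\eta)\Lambda/(2b'^2)$. Call a trial at $t$ *low* if $X_t\le-b't$. Try the points
$$T,\ T/2,\ T/3,\ \ldots,\ T/\lceil T\rceil .$$
Their expected cost is $\sum_k(\mathbb EM+bT/k)=bT\log T+O(T)$. If $T$ is not low, also try $2T,4T,\ldots$ until a low point is found. The location $\tau=\sup\{t:X_t\ge-b't\}$ has an exponential tail, and $2^iT$ is tried only if $\tau\ge2^{i-1}T$. So these extra trials cost $o(1)$ in expectation.

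Let $L'$ be the leftmost trial such that it and all trials to its right are low, and put $L=\lceil L'\rceil$. Neighbouring trials differ by a factor of at most two, so $L'\le\max(1,2\tau)$. Hence $\mathbb P(L=l)\le Ce^{-cl}$, uniformly in $N$.

By (18), each gap to the right of $L'$, and the final ray, exceeds zero with conditional probability at most $e^{-2b'^2T}=N^{-1-\eta}$. So $M>\max_{[0,L]}X$ with probability $O(\Lambda N^{-1-\eta})$. The shortfall is at most $M$, which is exponentially distributed. By Hölder's inequality, confining search to $[0,L]$ costs $o(1)$.

Now ignore the data so far and run only the refinement stage of Section 6 on $[0,L]$, starting from level zero. For a fixed integer $l$, Brownian scaling turns $[0,l]$ into $[0,1]$ with drift $-b\sqrt l$, and multiplies regret by $\sqrt l$. In the scaled problem the regret is at most $C\Lambda\sum_jW_j+2\Xi$, except on an event of probability $O(\Lambda N^{-2})$ where it is at most $2N\Xi$.

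The constants in these bounds do not depend on the drift, and each $L^q$ norm of $\Xi$ is $O(\sqrt l)$. Apply Lemma 4 with $Y=\Xi\,\mathbf 1\{L=l\}$, and use Hölder's inequality. The event $\{L=l\}$ contributes at most $Cl\Lambda\,\mathbb P(L=l)^{c'}$ for some $c'>0$. The sum over $l$ is $O(\Lambda)$.

The total regret is therefore at most $bT\log T+O(\Lambda)$. Let $\eta\downarrow0$. □

## 11 The rules in business terms

A patient firm should survey its options coarsely first, and then spend most of its experimental losses on strategies it expects to reject. The purpose is to make sure that nothing better hides among them.

With exponentially decaying correlation in $m$ dimensions, a region twice as far below the best deserves $4^{-m}$ times the density of trials. Squaring the horizon multiplies the number of such trials by $2^m$. On the line, trials at depth $D$ should be spaced $2D^2/(v\log N)$ apart.

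The map from performance to money changes the bill but not this leading-order plan. Knowing the horizon does matter. On the line, a firm that keeps tightening its checks as time passes will at some horizons have paid at least 44% more than one that planned the spacing in advance.

## 12 Discussion

Cotton's three-shot problem depends on the landscape through the correlations that three points can realize. The patient problem also reduces to covariance geometry, through the single number $\gamma$. The rest of the prior enters only through the law of the depths and losses in (6).

The results are first-order limits, and we give no rate of convergence. They do not identify the optimal policy at a fixed discount factor. The constant $\gamma$ is characterized by (5) in every case, but we evaluate it only for $m=1$ and $\nu=\frac12$. We do not know whether an unknown horizon carries a strict penalty in the other cases.

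The squared-exponential kernel lies outside condition (1). Payoffs with a known ideal outcome, such as Callander's quadratic loss, are not covered either. A searcher who has come close to a known ideal has little left to rule out, so the argument of Proposition 2 does not apply to her.

## A Proof of the screening lemma

In case (B), use (14), whose derivation needs only definition (3). The midpoint of a piece of length $T$ has variance at least $vT/4$, which gives (a). For (b), let $S'$ be the two ends of $U$. Every piece is then a Brownian bridge, with variance at most $vT/4$.

In case (S), the reproducing kernel Hilbert space is $\mathcal H=H^{\nu+m/2}(\mathbb R^m)$, with norm $\|g\|^2=\int|\hat g|^2/f$. By orthogonal projection,
$$\sigma_S(t)=\max\{g(t):\ \|g\|\le1,\ g=0\text{ on }S\}.\tag{19}$$
By (1), $|g|_0\le C\|g\|$. Also, for every $\tau>0$ there is $C_\tau$ with $|1/f-1/f_0|\le\tau/f+C_\tau$. Hence
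$$\big|\,\|g\|^2-|g|_0^2\,\big|\le\tau\|g\|^2+C_\tau\|g\|_{L^2}^2.\tag{20}$$

*Part (a).* Let $g$ vanish on $S$ and outside $U$. By (19), $\|g\|_\infty\le\varepsilon\|g\|$. Then (20) gives $|g|_0^2\ge(1-\tau-C_\tau|U|\varepsilon^2)\|g\|^2$. Take $\tau$ small and then $\varepsilon$ small.

*A cutoff estimate.* Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$. We claim that multiplication by $\chi$ is bounded on $\mathcal H$, and that
$$h_i\to0\text{ weakly in }\mathcal H\quad\Longrightarrow\quad\limsup\|\chi h_i\|\le\limsup\|h_i\|.\tag{21}$$

Put $\omega=f^{-1/2}$, so that $\|h\|=\|\omega\hat h\|_{L^2}$. Then
$$\omega\,\widehat{\chi h}=\hat\chi*(\omega\hat h)+\mathcal K(\omega\hat h),$$
where $\mathcal K$ has kernel $\hat\chi(\xi-\zeta)\big(\omega(\xi)/\omega(\zeta)-1\big)$. By Plancherel's theorem, convolution with $\hat\chi$ has norm at most one on $L^2$. So it suffices to show that $\mathcal K$ is compact.

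By (1), the ratio $\omega(\zeta+z)/\omega(\zeta)$ is at most $C(1+|z|)^{\nu+m/2}$, and for each $z$ it tends to one as $|\zeta|\to\infty$. Since $\hat\chi$ decays rapidly, the part of the kernel with $|\zeta|\le R$ is Hilbert–Schmidt. By Young's inequality, the remainder has norm at most
$$\int|\hat\chi(z)|\ \sup_{|\zeta|>R}\Big|\frac{\omega(\zeta+z)}{\omega(\zeta)}-1\Big|\,dz .$$
This tends to zero as $R\to\infty$, by dominated convergence. So $\mathcal K$ is compact, and the claim follows.

*Part (b).* Cut $U$ into $k^m$ equal cubes. Those touching the boundary of $U$ have total volume at most $2m|U|/k$. By Lemma 2, for small $\varepsilon$, grids with at most $C|U|\varepsilon^{-\alpha}/k$ points in all achieve $\sigma\le\varepsilon$ on them. Fix $k\ge3$ with $C/k\le\eta$, and let $S'$ be the union of these grids. Let $U'$ be the union of the other cubes. Choose $\chi$ as above, supported in $U$ and equal to one on $U'$.

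Suppose that (b) fails along a sequence $\varepsilon_i\downarrow0$. By (19) there are sets $S_i$ with $p(S_i,U)\le(1-\eta)\varepsilon_i$, points $s_i\in U'$, and functions $g_i$ such that
$$\|g_i\|\le1,\qquad g_i=0\text{ on }S_i,\qquad g_i(s_i)>\varepsilon_i .$$
The function $\chi g_i$ vanishes on $S_i$ and outside $U$. So
$$\varepsilon_i<\|\chi g_i\|_\infty\le(1-\eta)\,\varepsilon_i\,|\chi g_i|_0.\tag{22}$$
The seminorms $|\chi g_i|_0$ are bounded, so $\chi g_i\to0$ uniformly and in $L^2$.

Pass to a subsequence along which $g_i\to g$ weakly, and hence pointwise. Then $\chi g=0$, so $\chi g_i=\chi(g_i-g)$. Weak convergence gives $\|g_i-g\|^2=\|g_i\|^2-\|g\|^2+o(1)\le1+o(1)$. By (21), $\limsup\|\chi g_i\|\le1$. By (20), $\limsup|\chi g_i|_0\le1$. This contradicts (22). □

## B Counting the contenders

*Proof of Lemma 4.* Let $U$ be a cube of level $j$, and let $3U$ be the open concentric cube of three times its side. By scaling one fixed bump, choose a smooth $\psi\ge0$ that is supported in $3U$ and equals $5r_{j-1}$ on $U$. Its height is a constant times the $\nu$th power of its width, so $|\psi|_0$ does not depend on $j$.

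In case (S), $1/f\le C(1+1/f_0)$, so the Cameron–Martin norm $\|\psi\|$ is bounded uniformly in $U$ and $j$. The same holds in case (B), whatever the drift, except for the one cube containing the origin. That cube adds at most $\mathbb EY$ to the bound.

Let $F_U$ be the set of paths whose maximizers over $Q$ all lie in $3U$. If $U$ is a contender, then $X+\psi$ exceeds $M$ somewhere in $U$ and is at most $M$ outside $3U$. So $X+\psi\in F_U$. The Cameron–Martin formula and Hölder's inequality give, for $q>1$,
$$\mathbb P(U\text{ is a contender})\le\mathbb P(X+\psi\in F_U)\le e^{(q-1)\|\psi\|^2/2}\,\mathbb P(X\in F_U)^{1-1/q}.$$

A point lies in at most $3^m$ of the cubes $3U$, so $\sum_U\mathbb P(X\in F_U)\le3^m$. Put $a=(1-1/q)^2$. By Hölder's inequality again, and by concavity over the $2^{jm}$ cubes,
$$\mathbb E[YZ_j]\le C_q\|Y\|_{L^q}\sum_U\mathbb P(X\in F_U)^a\le C_q'\|Y\|_{L^q}\,2^{jm(1-a)}.$$
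Choose $q$ so that $m(1-a)\le\beta/2$. Taking $Y=\Xi$ gives $\mathbb EW_j\le C2^{-\beta j/2}$, which is summable.

The set $\{r_{j+1}\le D<r_j\}$ is covered by the contenders of level $j$, whose total volume is $Z_jL^m2^{-jm}$. On this set $D^{-\alpha}\le2^{(j+1)m}$. By (10), it contributes at most $CW_j$ to $G$. The set $\{D\ge1\}$ contributes at most $C\Xi$. Hence $\mathbb EG<\infty$. Since $X$ is not almost surely constant on $Q$, $\mathbb EG>0$.

In the same way, for $j\le J$, the level-$J$ cubes with $r_{j+1}\le d_U<r_j$ lie in contenders of level $j$. They contribute at most $CW_j$ to $G_J$. For fixed $i$, the cubes with $d_U\ge r_i$ contribute at most $Cr_i^{-\alpha}\Xi$. By uniform continuity of $X$, their contribution has upper limit at most $G$ as $J\to\infty$. Therefore
$$\limsup_{J\to\infty}\mathbb EG_J\le\mathbb EG+C\sum_{j\ge i}\mathbb EW_j .$$
Let $i\to\infty$. □
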